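# Adaptive Sampling in Residual Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take an $n$-vertex capacitated undirected graph without parallel edges, with maximum flow value $v$. Let $f$ be a flow of value $v-r$, where $0<r\le v$, and put $\beta=v/r$. Karger and Levine showed that $O(n\beta\log n)$ random edges, chosen without looking at $f$, contain an augmenting path with high probability. We ask how many edges must be examined when the graph and terminals are known and the flow is not. For $\beta\le n^2$ the answer is $\Theta(n\sqrt\beta)$ in expectation, and it is attained by choosing the edges adaptively. Independent sampling cannot attain it: for $\beta\le n^{1-\Omega(1)}$, no choice of probabilities improves the Karger–Levine bound by more than a polylogarithmic factor. With unit capacities, $O(n\log n+n\sqrt v/r)$ adaptive probes suffice. In directed graphs, $\Omega(n^2)$ can be necessary even when $\beta=2$. All bounds count examined edges, not running time.

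## 1. INTRODUCTION

This paper is about how much of a residual graph one has to see in order to find an augmenting path. Karger and Levine [15] discovered that in an undirected graph a small random part is enough. Suppose that the maximum flow value is $v$ and that the current flow falls short of it by $r=v/\beta$. They sample $O(n\beta\log n)$ edges according to the strengths of Benczúr and Karger [3], and prove that the sample is very likely to contain an augmenting path. The strengths depend on the graph but not on the flow. Their theorem is thus an upper bound for a query problem, in which the network is known and the flow is revealed one edge at a time. We ask whether the factor $\beta$ is the true price of being close to a maximum flow.

There are reasons to think that it is. Only a $1/\beta$ fraction of the edges of a minimum cut need be unsaturated, and a search may meet $n-1$ such cuts in succession. Later treatments of residual sampling through cut balance [4, 10] keep the linear dependence on $\beta$, and this dependence is necessary for approximating all cuts of a balanced digraph [4, 5]. Li [18] samples only $n^{1+o(1)}$ edges per path, even in directed graphs, but his weights are maintained with full knowledge of the flow.

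We show that the true price is $\sqrt\beta$. In any capacitated undirected graph without parallel edges, an adaptive algorithm finds an augmenting path after probing at most $15n\sqrt\beta$ edges in expectation. For $\beta\le n^2$ this is optimal up to a constant factor. On simple graphs (those with unit capacities and no parallel edges) the saving can be larger: $O(n\log n)$ probes suffice whenever $\beta\le\sqrt v$. We also show that these savings cannot be had by replacing strengths with better sampling probabilities, even ones tailored to the source and sink. Table 1 collects the results.

| Source | Graphs | Method | Edges examined |
|---|---|---|---|
| Karger–Levine [15] | undirected | independent | $O(n\beta\log n)$ |
| Theorem 5.2 | undirected, $\beta\le n^{1-\eta}$ | independent | $\Omega(n\beta/\log^{O(1/\eta)}n)$ |
| Theorems 4.1, 5.1(a) | undirected, $\beta\le n^2$ | adaptive | $\Theta(n\sqrt\beta)$ |
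| Theorem 4.2 | simple | adaptive | $O(n\log n+n\sqrt v/r)$ |
| Theorem 5.1(b) | simple, $16\le v\le n/4$, integer $r\le v/4$ | adaptive | $\Omega(n\sqrt v/r)$ |
| Theorem 5.1(c) | directed, $\beta=2$ | adaptive | $\Omega(n^2)$ |

Table 1: Worst-case cost of one augmenting path for an unknown flow in a known graph.

The main idea is to use flow conservation at each vertex, and not only the balance of cuts. Fix a maximum flow $F$. Then $F-f$ is a flow of value $r$ in the residual graph, and one probe reveals its value on an edge. A random walk can follow it by rejection sampling, and probes an edge of capacity $u_e$ with probability $O(u_e/r)$. This is too costly in the dense parts of the graph. We therefore contract those parts for the walk, and cross them afterwards by sampling from cuts, which is cheap because a cut through a dense part is far from minimum.

Several ingredients come from earlier work. Goel, Kapralov and Khanna [9] find augmenting paths in regular bipartite graphs by a random walk, and Lee, Rao and Srivastava [16] use such walks to round flows. Rubinstein, Schramm and Weinberg [19] subtract a maximum flow and contract the well-connected parts of the remainder, in the cut-query model. Growing a search by sampling from its boundary is used by Li, Li and Zhang [17]. Our square root comes from a weighted form of the fact that a flow needs only $O(n\sqrt v)$ edges [7, 14]. Models with a known graph and hidden edge directions have been studied in property testing [11] and in combinatorial search [8]. We know of no earlier bound that is sublinear in $\beta$ for the present problem, apart from reading every edge.

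Since our algorithm begins by computing a maximum flow of the known graph, it is not a faster maximum flow algorithm. That preprocessing takes near-linear time for polynomially bounded integer capacities [20], as the computation of strengths does. What we determine is the amount of information about $f$ that an augmenting path requires.

Section 2 fixes the model. Section 3 states the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. NOTATION AND DEFINITIONS

Except in Theorem 5.1(c), graphs are connected and undirected, with positive real capacities and no loops or parallel edges. A flow is an antisymmetric function with $f(x,y)\le u_{xy}$ that is conserved away from the terminals. The arc $(x,y)$ is *residual* if $f(x,y)<u_{xy}$. An *augmenting path* is an $s$-$t$ path of residual arcs.

| Symbol | Meaning |
|---|---|
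| $G$, $n$ | the graph and its number of vertices |
| $s$, $t$ | the source and sink |
| $u_e$ | the capacity of edge $e$ |
| $v$ | the maximum flow value |
| $f$ | the unknown flow, of value $0\le\lvert f\rvert<v$ |
| $r$, $\beta$ | $v-\lvert f\rvert$ and $v/r$ |
| $\delta(S)$, $u(S)$ | the edges with exactly one end in $S$, and their total capacity |
| $f(S)$ | the net flow out of $S$ |

Conservation gives $f(S)=|f|$ if $S$ contains $s$ but not $t$, and $f(S)\le0$ otherwise. An edge of $\delta(S)$ is *open* for $S$ if its arc leaving $S$ is residual.

**DEFINITION 2.1.** *A* probe *of an edge returns the flow on it. A* probing algorithm *is given $G$, the capacities, $s$ and $t$, and makes probes until the probed edges contain an augmenting path. Its* cost *on $f$ is the expected number of distinct edges that it probes.*

An algorithm that succeeds with constant probability can be repeated, so our lower bounds apply to such algorithms too. Parallel edges should be merged, so that a probe returns the net flow between two vertices. This convention matters. If each step of a path consists of $v$ parallel unit edges that must be probed separately, each step can cost $\Omega(\beta)$.

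**DEFINITION 2.2** [3]. *In a simple graph, the* strength *$k_e$ is the largest $k$ for which $e$ lies in a $k$-edge-connected subgraph.*

## 3. THE ALGORITHM

Fix a maximum flow $F$ whose positive arcs form no directed cycle; one is obtained by cancelling cycles. Write $F_e$ for the absolute value of $F$ on $e$, and call $u_e-F_e$ the *spare capacity* of $e$. Let $g=F-f$ and $g^+(x,y)=\max\{g(x,y),0\}$. To *draw from* a vertex set $S$ means to pick $e\in\delta(S)$ with probability $u_e/u(S)$ and probe it.

1. Probe the edges at $s$ to learn $r$. Set $a=\sqrt{vr}$.
2. Start with all vertices in one *cluster*. While some cluster can be divided into two nonempty parts joined by spare capacity less than $a$, divide it.
3. Let $C$ be the cluster of $s$. While $t\notin C$:
   - (a) draw an edge $xy$ from $C$, where $x\in C$;
   - (b) with probability $g^+(x,y)/(2u_{xy})$, *mark* the arc $(x,y)$ and replace $C$ by the cluster of $y$.
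4. Let $S=\{s\}$. While $t\notin S$:
   - (a) if a marked arc leaves $S$, add its head to $S$;
   - (b) otherwise draw an edge from $S$, and if it is open, add its other end to $S$.

The probability in step 3(b) is at most one, since both flows respect the capacities. A marked arc is residual, because $f(x,y)<F(x,y)\le u_{xy}$. So every vertex of $S$ is reachable from $s$ by probed residual arcs, and the algorithm has an augmenting path when it stops.

For simple graphs we also use a variant. It omits steps 1 and 4, and replaces step 2 by the following.

> 2′. Probe each edge $e$ independently with probability $\min\{1,32\ln n/k_e\}$. The clusters are the strongly connected components of the digraph of residual arcs on the probed edges.

The marked arcs lead from the cluster of $s$ to the cluster of $t$, and each cluster is strongly connected by probed arcs, so the variant is also correct. Its sampling rate has no factor of $\beta$.

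## 4. THE ANALYSIS

We prove two bounds, of which the first is our main theorem.

**THEOREM 4.1.** *In a capacitated undirected graph without parallel edges, steps 1–4 find an augmenting path at cost at most $15n\sqrt\beta$, for every flow $f$ with $0\le|f|<v$.*

**THEOREM 4.2.** *In a simple undirected graph, steps 2′ and 3 find an augmenting path at cost $O(n\log n+n\sqrt v/r)$, for every flow $f$ with $0\le|f|<v$.*

The flow $f$ may be fractional and may contain cycles.

### 4.1 Supporting Lemmas

We start with the balance property that underlies the Karger–Levine theorem.

**LEMMA 4.3.** *The open edges of $\delta(S)$ have total capacity at least $(u(S)-f(S))/2$.*

PROOF. Let $N$ be their capacity. The other edges of $\delta(S)$ are saturated outwards, and the open edges bring in at most $N$. Hence $f(S)\ge(u(S)-N)-N$. □

Next we bound the cost of the walk. Call an edge *external* if its ends lie in different clusters.

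**LEMMA 4.4.** *For any partition into clusters, step 3 stops with probability one, and the expected number of distinct edges that it probes is at most*
$$\sum_{e\text{ external}}\min\{1,4u_e/r\}.$$

PROOF. Let $C_s$ and $C_t$ be the clusters of the terminals. We may assume that they differ. For distinct clusters $C$ and $D$, let $g^+(C,D)$ be the sum of $g^+$ over the arcs from $C$ to $D$. Step 3 is a Markov chain stopped at $C_t$. It moves from $C$ to $D\ne C$ with probability
$$P(C,D)=\frac{g^+(C,D)}{2u(C)},$$
and stays at $C$ with the remaining probability $P(C,C)$.

Put $\mu(C)=2u(C)/r$. For $D\ne C_t$,
$$
\begin{aligned}
\sum_{C\ne C_t}\mu(C)P(C,D)
&\le\mu(D)-\frac1r\sum_{C\ne D}g^+(D,C)+\frac1r\sum_{C\ne D}g^+(C,D)\\
&=\mu(D)-\frac{F(D)-f(D)}r\\
&=\mu(D)-\mathbf 1[D=C_s].
\end{aligned}
$$
Let $N_j(D)$ be the expected number of the first $j$ draws that are made from $D$. Then $N_0=0$ and
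$$N_{j+1}(D)=\mathbf 1[D=C_s]+\sum_{C\ne C_t}N_j(C)P(C,D).$$
By induction, $N_j(D)\le\mu(D)$ for all $j$. The expected total number of draws is therefore finite, and the walk stops.

An edge $e\in\delta(D)$ is drawn from $D$ at most $\mu(D)u_e/u(D)=2u_e/r$ times in expectation. An external edge meets two clusters, so it is probed with probability at most $\min\{1,4u_e/r\}$. No other edge is drawn. □

The last lemma bounds sums of this form. It adapts the edge count for acyclic flows [7, 14] to weights and clusters, and it is where we use the absence of parallel edges.

**LEMMA 4.5.** *Let the clusters be ordered as $C_1,C_2,\ldots$, and let the edges have weights $c_e\ge0$. Suppose that every prefix cut $\delta(C_1\cup\dots\cup C_i)$ has weight at most $W$, where $W>0$. Then for every $\theta>0$,*
$$\sum_{e\text{ external}}\min\{1,c_e/\theta\}\le3n\sqrt{W/\theta}.$$

PROOF. Number the vertices $1,\dots,n$, one cluster after another, and let $b=\lceil\sqrt{W/\theta}\,\rceil$. At most $n(b-1)\le n\sqrt{W/\theta}$ edges have ends whose numbers differ by less than $b$. Each contributes at most one.

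For every multiple of $b$ up to $n$, select the prefix cuts just before and just after the cluster containing that vertex. This selects at most $2n/b$ cuts. An external edge whose ends differ by at least $b$ spans a multiple of $b$. Its ends are not both in the cluster of that multiple, so it crosses a selected cut. These edges have total weight at most $2nW/b$, and they contribute at most $2nW/(b\theta)\le2n\sqrt{W/\theta}$. □

### 4.2 Proof of the Main Theorem

Raising the threshold $a$ leaves more external edges for the walk, while lowering it makes the clusters harder to cross. The choice $a=\sqrt{vr}$ balances the two costs, since $a/r=v/a=\sqrt\beta$.

PROOF OF THEOREM 4.1. Step 1 makes fewer than $n$ probes, and step 2 makes none.

Step 2 divides a cluster at most $n-1$ times, so the external edges have total spare capacity at most $na$. By Lemma 4.4, step 3 costs at most
$$\sum_e\min\{1,4F_e/r\}+\frac{4na}r.$$
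To bound the sum, order the vertices so that every positive arc of $F$ points forwards. Each prefix $X$ of this order has $\sum_{e\in\delta(X)}F_e=F(X)\le v$. Apply Lemma 4.5 to this ordered partition into single vertices, with $c_e=F_e$, $W=v$ and $\theta=r/4$. The sum is at most $6n\sqrt\beta$, so step 3 costs at most $10n\sqrt\beta$.

Now consider a draw in step 4(b). The set $S$ contains $s$ but not $t$, and no marked arc leaves it. If $S$ were a union of clusters, the walk would have left it along a marked arc. So $S$ splits some cluster. By step 2, $\delta(S)$ has spare capacity at least $a$. It also carries the $v$ units of $F$, so $u(S)\ge v+a$. By Lemma 4.3, the edge drawn is open with probability at least
$$\frac12\left(1-\frac{v}{v+a}\right)=\frac1{2(1+\sqrt\beta)}\ge\frac1{4\sqrt\beta}.$$
This holds whatever has happened before, and $S$ grows fewer than $n$ times. Step 4 therefore costs at most $4n\sqrt\beta$. As $\beta\ge1$, the total is at most $15n\sqrt\beta$. □

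### 4.3 Simple Graphs

The sample of step 2′ is too small to cross the cuts that are close to minimum, but it crosses all the others. This is essentially the argument of Karger and Levine; see also [4]. We prove the form that we need, using two known facts.

- In a simple graph, $\sum_e1/k_e\le n-1$ [3].
- If a weighted graph has at most $n$ vertices and every cut has weight at least one, then for each positive integer $i$ at most $n^{2i}$ cuts have weight at most $i$ [13].

**LEMMA 4.6.** *With probability at least $1-3/n^2$, step 2′ probes an open edge of every set $S$ with $|\delta(S)|>2v$.*

PROOF. For an integer $k\ge1$, consider the graph formed by the edges of strength at least $k$, and call its connected components *pieces*. Over all $k$ there are at most $n^2$ pieces. Give each edge the weight $1/k_e$.

Every cut of a piece has weight at least one. To see this, take its strongest edge $e$. A $k_e$-edge-connected subgraph containing $e$ lies within the piece and has at least $k_e$ edges in the cut. Each of them has weight at least $1/k_e$.

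Let $J$ be a piece and $X$ a nonempty proper subset of its vertices. Call $(J,X)$ *good* if the edges open for $X$ make up at least a quarter of the weight of this cut of $J$. If a good cut has weight at least $i$, the sample misses all its open edges with probability at most $n^{-8i}$. Group the cuts by the integer part of their weight, and count both sides of each. The probability that some good pair is missed is at most
$$n^2\sum_{i\ge1}2n^{2(i+1)}n^{-8i}\le3/n^2.$$

Suppose that none is missed, and let $|\delta(S)|>2v$. Since $f(S)\le v$, Lemma 4.3 shows that more than a quarter of the edges of $\delta(S)$ are open. Put $\gamma_e=3/4$ for these edges and $\gamma_e=-1/4$ for the rest. Then
$$0<\sum_{e\in\delta(S)}\gamma_e=\sum_{k\ge1}\ \sum_{e\in\delta(S),\,k_e\ge k}\frac{\gamma_e}{k_e}.$$
So some piece $J$ makes a positive contribution to an inner sum. The pair $(J,S\cap J)$ is good, and its sampled open edge is open for $S$. □

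PROOF OF THEOREM 4.2. Step 2′ costs at most $32n\ln n$. Order the clusters in reverse topological order, so that no sampled residual arc leaves a prefix. In the event of Lemma 4.6, every prefix cut has at most $2v$ edges. Lemma 4.5 with $c_e=\theta=1$ then shows that there are at most $3n\sqrt{2v}$ external edges. By Lemma 4.4 the walk costs at most $12n\sqrt{2v}/r$. Outside that event it probes fewer than $n^2$ edges, which adds $O(1)$ to the expectation. □

## 5. THE LOWER BOUNDS

The first theorem of this section applies to all probing algorithms.

**THEOREM 5.1.** *Let $n$ be sufficiently large. In each case below there are a graph on at most $n$ vertices and a family of integral flows such that every probing algorithm has the stated cost on some flow of the family.*

- *(a) For $1\le\beta\le n^2$: a capacitated undirected graph, flows with $v/(v-|f|)\le\beta$, and cost $\Omega(n\sqrt\beta)$.*
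- *(b) For integers $16\le v\le n/4$ and $1\le r\le v/4$: a simple graph with maximum flow value $v$, flows of value $v-r$, and cost $\Omega(n\sqrt v/r)$.*
- *(c) A directed graph with unit capacities and $v=2$, flows of value $1$, and cost $\Omega(n^2)$.*

Thus Theorem 4.1 is tight for $\beta\le n^2$. In the range of (b), Theorem 4.2 is tight when $r\le\sqrt v/\log n$. Karger and Levine asked whether edge strength has a substitute in directed graphs. Part (c) shows that any such substitute must depend on the flow, as Li's weights [18] do.

For the second theorem, say that a random edge set $R$ is *bounded by* numbers $p_e\ge0$ if
$$\Pr[A\subseteq R]\le\prod_{e\in A}p_e\qquad\text{for every edge set }A.$$
This holds if each edge is included independently with probability $p_e$. It also holds for $N$ independent draws from a distribution $\pi$, with $p_e=N\pi_e$, by a union bound over the draws in which the edges of $A$ appear. In both cases $\sum_ep_e$ is the nominal size of the sample.

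**THEOREM 5.2.** *Fix $0<\eta<1$. There is a constant $c=O(1/\eta)$ such that, for all sufficiently large $n$ and all $1\le\beta\le n^{1-\eta}$, some undirected graph on at most $n$ vertices, with fixed terminals, has the following property. Whenever $\sum_ep_e\le n\beta/\log^cn$, there is an integral flow with $v/(v-|f|)\le\beta$ for which any random set bounded by the $p_e$ contains an augmenting path with probability at most $1/n^2$. If $\beta\le n^{1/2-\eta}$, the graph can be taken simple.*

### 5.1 Adaptive Algorithms

Let $w$ be a positive multiple of four. Take cliques $K_0,\dots,K_L$ on $w$ vertices each. Join every vertex of $K_{i-1}$ to every vertex of $K_i$, and call these edges *gap* $i$. All edges so far have capacity one. Join $s$ to each vertex of $K_0$, and $t$ to each vertex of $K_L$, by *terminal edges* of capacity $w$. The maximum flow value is $w^2$.

In our flows each gap edge either carries one unit towards $t$ or carries nothing. In the second case we call it *free*. An augmenting path must use a free edge of every gap. The difficulty is that probes inside the cliques might betray the free edges through conservation. We rule this out by a switching argument in the style of the relational adversary method [1].

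**LEMMA 5.3.** *For each integer $1\le r\le w^2$ there is a family $\mathcal F$ of such flows, integral and of value $w^2-r$, with the following property. Any algorithm that always probes a free edge of every gap has cost $\Omega(Lw^2/r)$ on some member of $\mathcal F$.*

PROOF. Number the vertices of each clique $1,\dots,w$. Choose a pattern of $r$ gap edges in which the two vertices numbered $j$ have the same degree $d_j\le\lceil r/w\rceil$. For $r=w^2$, use every edge. Otherwise use the perfect matchings given by $\lfloor r/w\rfloor$ distinct nonzero cyclic shifts, together with part of the identity matching. Let $f_0$ leave this pattern free in every gap, send $w-d_j$ on the terminal edges at the vertices numbered $j$, and send nothing inside the cliques.

If $r>w^2/3300$, take $\mathcal F=\{f_0\}$. One probe per gap already gives the bound. So assume that $r\le w^2/3300$, which implies $w>57$ and $d_j\le w/4$. Let $\mathcal F$ consist of all integral flows that

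- agree with $f_0$ on the terminal edges,
- send zero or one unit towards $t$ on each gap edge, and
- leave at most $w/4$ free edges at each vertex in each gap.

This family contains $f_0$, and each member has exactly $r$ free edges in every gap. By conservation, the net flow from any vertex into its own clique lies between $-w/4$ and $w/4$.

Fix a deterministic algorithm and a gap $i$. A probe is *local* if both ends of the edge lie in $K_{i-1}\cup K_i$. A vertex is *busy* once it meets at least $w/16$ locally probed edges. An edge of gap $i$ is *exposed* once it has been probed or has a busy end. Put $T=\lfloor w^2/(3300r)\rfloor$. Let $E(f)$ be the set of edges exposed by the first $T$ local probes on input $f$, or by all of them if there are fewer. These probes make at most $32T/w$ vertices busy, so $|E(f)|\le33T$. Call $f$ *easy* if $E(f)$ contains a free edge. We show that at most half of $\mathcal F$ is easy.

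Let $f$ be easy. Consider the first probe that exposes a free edge, and fix such an edge $xy$, with $x\in K_{i-1}$ and $y\in K_i$. Just before this probe, $xy$ is unprobed and neither end is busy. We look for $x'\in K_{i-1}\setminus\{x\}$ and $y'\in K_i\setminus\{y\}$ such that

1. the arcs $(x',x)$ and $(y,y')$ are residual;
2. the edges $x'x$ and $yy'$ are unprobed at that moment;
3. $x'$ and $y'$ each meet fewer than $w/4$ free edges of gap $i$;
4. the edge $x'y'$ is not free and is unprobed at that moment.

Since $y$ sends at most $w/4$ net units into its clique, at most $(w-1+w/4)/2$ of its outgoing clique arcs are saturated. So at least $3w/8-1/2$ choices of $y'$ satisfy condition 1. Condition 2 excludes fewer than $w/16$ of them, and condition 3 excludes at most $4r/w\le w/16$. At least $w/5$ choices remain, and the same count applies to $x'$. After condition 4 we still have at least $w^2/25-r-T\ge w^2/50$ pairs.

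For each such pair, push one unit around the cycle $x\to y\to y'\to x'\to x$. The result is a flow $f'\in\mathcal F$ in which $x'y'$ is free in place of $xy$. It agrees with $f$ on every edge probed before the exposing probe. The algorithm therefore makes the same probes on $f'$, up to and including that one, and so $xy\in E(f')$.

We can recover $f$ from $f'$, the edge $xy\in E(f')$, and the free edge $x'y'$ of $f'$. Counting these triples gives
$$\#\{f\text{ easy}\}\cdot\frac{w^2}{50}\le|\mathcal F|\cdot33T\cdot r\le|\mathcal F|\cdot\frac{w^2}{100},$$
as claimed.

On a flow that is not easy, the algorithm makes at least $T+1>w^2/(3300r)$ local probes. An edge is local for at most two gaps. The average number of probes over $\mathcal F$ is thus at least $Lw^2/(13200r)$. Averaging over random choices extends this to randomized algorithms. □

PROOF OF THEOREM 5.1. (a) If $\beta<16$, use a path with the zero flow. Otherwise let $w$ be the largest multiple of four that is at most $\min\{\sqrt\beta,n/4\}$. Take $r=1$ and $L=\lfloor(n-2)/w\rfloor-1=\Omega(n/w)$. Then $v/r=w^2\le\beta$, and Lemma 5.3 gives cost $\Omega(nw)=\Omega(n\sqrt\beta)$.

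(b) Let $w$ be the largest multiple of four with $w^2\le v$. Then $w^2\ge v/4\ge r$. Replace each terminal edge by $w$ unit paths of length two, and route its flow on them integrally in a fixed way. Add $v-w^2$ further $s$-$t$ paths of length two, saturated in every flow. The new edges reveal nothing, and an augmenting path must still cross every gap. At most $2v+2\le n/2+2$ vertices lie outside the cliques, so we can take $L=\Omega(n/w)$. The cost is $\Omega(nw/r)=\Omega(n\sqrt v/r)$.

(c) Take $L=r=1$ and $w=\Theta(n)$. Let $x_0\in K_0$ and $y_0\in K_1$ be the two vertices whose terminal edges are unsaturated. Form a digraph with both arcs on every clique edge, all arcs from $K_1$ to $K_0$, and the four arcs $(s,x_0)$, $(s,y_0)$, $(x_0,t)$, $(y_0,t)$. With unit capacities its maximum flow value is two.

Given $f\in\mathcal F$, subtract the undirected maximum flow that is zero inside the cliques. On $K_0\cup K_1$ the difference is a unit flow from $y_0$ to $x_0$, which crosses the gap only on the free edge, from $K_1$ to $K_0$. Adding $(s,y_0)$ and $(x_0,t)$ gives a flow of value one in the digraph. An augmenting path for it begins with $(s,x_0)$ and ends with $(y_0,t)$. It can pass from $K_0$ to $K_1$ only by reversing the arc on the free edge. Each probe of this flow can be answered with at most one probe of $f$, so Lemma 5.3 gives cost $\Omega(w^2)$. □

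### 5.2 Independent Sampling

We want a graph in which every augmenting path has to follow one of a few long routes without deviation, since an independent sample is unlikely to contain a whole route. The obstacle is that saturated edges can be crossed backwards, which normally allows many detours. We prevent detours by using lattice lines whose directions lie on a sphere. This device goes back to Behrend [2], and layered graphs of lattice lines were used by Hesse [12] to obtain unique paths. Here the sphere supplies a potential that every detour decreases.

PROOF OF THEOREM 5.2. Let $\ell=\lceil2\log_2n\rceil$ and $q=\ell^{\lceil4/\eta\rceil}$. Let $h$ be the least positive integer with $q^h\ge\beta$, so that $h\le\ell$ and $q^h\le q\beta$. Put
$$Q=h\ell q,\qquad\Lambda=2hqQ,\qquad d=\lfloor\beta/\Lambda\rfloor.$$
Since $\Lambda=\log^{O(1/\eta)}n$, it is enough to treat the case
$$\sum_ep_e\le\frac{n\beta}{384\Lambda}.$$
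If $d=0$, take a path on $n$ vertices with the zero flow. The average $p_e$ is at most $1/4$. By the arithmetic-geometric mean inequality, the whole path is sampled with probability at most $4^{-(n-1)}$. So assume that $d\ge1$.

*The graph.* The vectors in $\{1,\dots,q\}^h$ have at most $hq^2$ different squared lengths, and $q^h/(hq^2)\ge d$. So we can choose a set $Z$ of $d$ of them with a common squared length $\rho$. As $h\ell\le\ell^2\le q^{\eta/2}$,
$$Q^h\le(q\beta)^{1+\eta/2}\le q^2n^{1-\eta/2}.$$
Hence for large $n$ the integer $B=\lfloor n/(12\ell Q^h)\rfloor$ is at least $n/(24\ell Q^h)$.

The graph has layers $0,\dots,B\ell$. Let $\tau(i)$ be the distance from $i$ to the nearest multiple of $2\ell$. For each $x\in\{1,\dots,Q\}^h$ and $z\in Z$, the *line* $(x,z)$ is the path through the vertices
$$(i,\;x+\tau(i)z),\qquad i=0,\dots,B\ell.$$
We call $z$ its *direction*. An edge determines $z$ and then $x$, so the lines are edge-disjoint. Take their union, with unit capacities. Join $s$ to each vertex of the first layer, and $t$ to each vertex of the last, with capacity equal to the number of lines through that vertex. The maximum flow value is the number of lines, $v=dQ^h$.

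A layer has at most $(Q+\ell q)^h<3Q^h$ vertices, so the graph has at most $n/2+2$. If $\beta\le n^{1/2-\eta}$, then $v\le q^2\beta^{2+\eta/2}=o(n)$. In that case we make the graph simple by giving each line its own paths of length two to $s$ and to $t$. The rest of the proof is the same for both versions.

*The flow.* For $0\le j<B$, the layers $j\ell,\dots,(j+1)\ell$ and the edges between them form a *block*. We have $B\ell v/8\ge nd/192\ge n\beta/(384\Lambda)$, so in some block the $p_e$ sum to at most $\ell v/8$. Fix this block. Call a line *light* if the $p_e$ of its $\ell$ edges in the block sum to at most $\ell/4$. At least $v/2$ lines are light.

Classify the lines $(x,z)$ by the pair $(z,\langle x,z\rangle)$. There are at most $dhqQ\le\beta/2$ classes, so some class contains at least $v/\beta$ light lines. Call the light lines of this class *chosen*, and let $z^*$ be their direction. Let $f$ send one unit along every line that is not chosen. Then $v-|f|\ge v/\beta$.

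*The potential.* We claim that every augmenting path contains all $\ell$ block edges of some chosen line. There is a sign $\sigma$ such that each edge of the block leads from a vertex $(i,y)$ to $(i+1,y+\sigma z)$, where $z$ is its direction. On the block, define
$$\varphi(i,y)=i\rho-\sigma\langle y,z^*\rangle.$$
Moving forwards along an edge of direction $z$ changes $\varphi$ by
$$\rho-\langle z,z^*\rangle=\tfrac12\|z-z^*\|^2.$$
Forward arcs are residual only on chosen lines, where this change is zero. So no residual arc of the block increases $\varphi$, and those with direction other than $z^*$ decrease it. Moreover, $\varphi$ takes a single value on all the chosen lines, because they share both $z^*$ and $\langle x,z^*\rangle$.

Take an augmenting path. Let $y_1$ be its first vertex in the last layer of the block. Let $y_0$ be the vertex at which it last entered the block before reaching $y_1$. Both vertices are reached by forward arcs, so both lie on chosen lines, and $\varphi(y_0)=\varphi(y_1)$. The subpath between them stays in the block, and so it uses only edges of direction $z^*$. Lines with the same direction are vertex-disjoint. The subpath therefore follows the chosen line through $y_0$ across the whole block, which proves the claim.

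A chosen line is light. By the arithmetic-geometric mean inequality, all its block edges are sampled with probability at most $4^{-\ell}\le n^{-4}$. There are at most $n^2$ lines, since they are edge-disjoint, and a union bound finishes the proof. □

On the simple graphs built here with $d\ge1$, we have $v\ge d\beta\ge\beta^2/(2\Lambda)$, and so $\sqrt v/r\le\sqrt{2\Lambda}$. Theorem 4.2 finds a path in them with $n\log^{O(1/\eta)}n$ probes. On these graphs, adaptivity saves the entire factor $\beta$ over independent sampling, up to logarithms.

## 6. CONCLUSION

For capacitated undirected graphs we have found the adaptive cost of an augmenting path up to a constant factor when $\beta\le n^2$, and its cost under independent sampling up to logarithmic factors when $\beta\le n^{1-\Omega(1)}$. We have not settled what lies between these models. A sample chosen in one round may be strongly correlated, for instance by including whole random paths of a maximum flow, and Theorem 5.2 does not cover such samples. It is open whether they can achieve $\tilde O(n\sqrt\beta)$, and whether a few rounds of adaptivity can.

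For simple graphs, our bounds do not match once $r$ exceeds $\sqrt v/\log n$. The term $n\sqrt v/r$ sums over $r=1,\dots,v$ to $O(n\sqrt v\log v)$, close to the number of edges that a maximum flow may need. It would be interesting to know whether the additional $n\log n$ can be removed, so that an early augmenting path costs fewer probes than there are vertices.

Finally, our walk is steered by a maximum flow for the given terminals, whereas strengths serve all pairs of terminals at once. We do not know whether near-linear preprocessing that is independent of $s$ and $t$ allows an augmenting path to be found in $\tilde O(n\sqrt\beta)$ time.
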